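\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand\norm[1]{\lVert#1\rVert}
\newcommand\tb{\bar\theta}
\newcommand\PP{\mathcal P}

\begin{document}

\title{Sharp Ultimate Bounds for Helicopter Attitude Tracking under Large Input Limits: An Invariant Set Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how accurately a small-scale helicopter can track an attitude command, to leading order as the limit $\tb$ on its rotor inputs grows. The setting is the rotor-fuselage model with first order flap dynamics, a disturbance torque with known bound $\delta_f$, and a reference with three bounded derivatives. Let $b_i$ be the input gain of axis $i$. The inertia-weighted errors on the three axes can be ultimately confined to $X\delta_f^3/(b_i\tb)^2$ in attitude and to $V\delta_f^2/(b_i\tb)$ in angular velocity. In the limit, the least $V$ is $2$ and the least $X$ is a universal constant $\kappa$ with $4.31<\kappa\le4.49$. The two minima cannot be reached together. The lower bounds cover all causal controllers whose attitude error tends to zero and whose rate error stays bounded as $\tb$ grows, including those that know the state and the parameters. Each bound is attained, up to any positive margin, by a controller that measures only the attitude. This controller needs only an interval containing the rotor time constants, the other parameters being known. For large $\tb$ it never exceeds the input limit, and it works from every initial attitude and any prescribed bounded set of initial rates and rotor moments.
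\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{erobatic} helicopters are steered by tilting the rotor disc, and the disc takes time to tilt. A gust or a swinging load acts on the fuselage at once. The opposing rotor moment builds up at a rate that is limited by the available blade pitch, so some tracking error is unavoidable. Robust designs supply upper bounds on this error. They do not tell us how much of it is due to the vehicle and how much to the controller, or whether a flap sensor would reduce it. We answer these questions for large input limits.

\subsection{Related Work}
The closest work is that of Raj, Banavar, Abhishek, and Kothari \cite{raj}, which extends their nominal design \cite{rajcdc} using the robust compensator of Lee, Leok, and McClamroch \cite{llm}. Their backstepping robust controller (BRC) makes the tracking errors uniformly ultimately bounded in the presence of a bounded torque and uncertain rotor time constants \cite[Theorem 1]{raj}. It uses the angular velocity and the flap angles, and the guarantee covers a bounded set of initial states that excludes half turns. The authors observe that input saturation is what prevents the ultimate bound from being arbitrarily small, but do not quantify this. Their second controller is almost globally asymptotically stable for the nominal model \cite[Theorem 2]{raj}, with a local robustness guarantee.

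For a rigid body with direct torque input, Wu and Lee \cite{wulee} and Wang and Tayebi \cite{wang} track without angular velocity measurements. Martins, Cardeira, and Oliveira \cite{martins} obtain global tracking with saturated hybrid feedback. Lee, Chang, and Eun \cite{lce} cover every initial attitude by shifting the reference temporarily, an idea that we borrow. For helicopters, Schitz, Dauer, and Mercorelli \cite{schitz} certify position error bounds with invariant ellipsoids. All of these are guarantees for particular controllers.

On the side of performance limits, Seiler, Ozdemir, and Balas \cite{seiler} use duality to minimize the peak error of a one-state plant with a rate-limited actuator and disturbance preview. Dong, Guo, and Berger \cite{dong} derive input levels for maintaining prescribed error bounds, and support functions are used in \cite{limits} to bound the tolerable disturbance of a constrained linear system. The description of worst-case peak performance by controlled invariant sets is classical \cite{bertsekas,card,shamma,blanchini}, and such sets are computed numerically for tracking problems in \cite{fastrack}. We use this framework, along with the standard replacement of a velocity measurement by a high-gain estimate \cite{kp}.

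\subsection{Contribution}
We replace the ultimate bound of \cite[Theorem 1]{raj} by one that is asymptotically the best possible, constant included.
\begin{enumerate}
\item A scalar game without parameters defines a region $\PP$ of pairs $(X,V)$. We show that the least $V$ is $2$, locate the least $X$ between $4.31$ and $4.49$, and show that the two objectives conflict (Theorem \ref{th:game}).
\item As $\tb\to\infty$, no causal controller achieves normalized error bounds outside $\PP$ (Theorem \ref{th:lower}).
\item For large $\tb$, every point of $\PP$ is achieved up to an arbitrary margin from attitude measurements alone, with the time constants unknown in an arbitrary given interval (Theorem \ref{th:upper}).
\end{enumerate}
The bound certified for the BRC cannot decay faster than $\tb^{-1/2}$ (Remark \ref{rem:brc}). Here the orders are $\tb^{-2}$ in attitude and $\tb^{-1}$ in angular velocity. As in \cite[Theorem 1]{raj}, the initial rates and moments lie in a bounded set, which is now arbitrary. Since the input is limited, we also assume that the derivatives of the reference are bounded. We are not aware of an earlier determination of these limits.

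Section \ref{sec:model} fixes the model and assumptions, and Section \ref{sec:game} studies the scalar game. The lower bound and the controller follow in Sections \ref{sec:lower} and \ref{sec:upper}. Section \ref{sec:num} evaluates the formulas for the vehicle of \cite{raj}.

\section{Helicopter Model}\label{sec:model}
The rotor-fuselage model of \cite{raj} is
\begin{equation}\label{eq:model}
\dot R=R\hat\omega,\qquad J\dot\omega+\omega\times J\omega=M+\Delta_f,\qquad \dot M=AM-K\omega+B\theta .
\end{equation}
Here $R\in SO(3)$ is the attitude, $\omega$ the body angular velocity, $J$ the positive definite inertia matrix, $M$ the rotor moment, and $\theta$ the input. The first two entries of $M$ are proportional to the flap angles. We write $\hat\omega y=\omega\times y$, and $(\cdot)^\vee$ inverts the hat map. The matrix $K$ is positive diagonal, $A_k$ is skew symmetric, and
\[
A_\tau=\mathrm{diag}(1/\tau_m,1/\tau_m,1/\tau_t),\qquad A=A_k-A_\tau,\qquad B=KA_\tau=\mathrm{diag}(b_1,b_2,b_3).
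\]
The following assumptions hold throughout.
\begin{itemize}
\item $J$, $K$, and $A_k$ are known. The constants $\tau_m,\tau_t$ lie in a known interval $[\tau_-,\tau_+]\subset(0,\infty)$. Hence $\norm{e^{At}}\le e^{-t/\tau_+}$ for $t\ge0$.
\item $\Delta_f$ is any measurable function with $\norm{\Delta_f(t)}\le\delta_f$, where $\delta_f>0$ is known.
\item The reference satisfies $\dot R_d=R_d\hat\omega_d$, with $\omega_d,\dot\omega_d,\ddot\omega_d$ continuous and bounded.
\item The input must satisfy $|\theta_i(t)|\le\tb$ for $i=1,2,3$.
\end{itemize}
The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\tb\to\infty$, and $C$ denotes constants independent of $\tb$. All such estimates are uniform in time and over the uncertain quantities under consideration.

Let $R_e=R_d^TR=\exp\hat\xi$ with $\norm\xi\le\pi$, so that $\norm\xi$ is the error angle. Let $e_\omega=\omega-R_e^T\omega_d$, and let $M_d=J\dot\omega_d+\omega_d\times J\omega_d$ be the feed-forward moment. Then
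\[
\dot R_e=R_e\hat e_\omega,\qquad J\dot e_\omega=M+\Delta_f-\omega\times J\omega+J(\hat e_\omega R_e^T\omega_d-R_e^T\dot\omega_d).
\]
Expanding about zero error gives, for $\norm\xi\le1$ and $e_\omega=O(1)$,
\begin{equation}\label{eq:err}
\dot\xi=e_\omega+O(\norm\xi\norm{e_\omega}),\qquad J\dot e_\omega=M-M_d+\Delta_f+O(\norm\xi+\norm{e_\omega}).
\end{equation}
We study bounds of the form
\begin{subequations}\label{eq:bound}
\begin{align}
|(J\xi)_i|&\le X_i\,\frac{\delta_f^3}{(b_i\tb)^2},\qquad i=1,2,3,\label{eq:boundx}\\
|(Je_\omega)_i|&\le V_i\,\frac{\delta_f^2}{b_i\tb},\qquad i=1,2,3.\label{eq:boundv}
\end{align}
\end{subequations}

\section{Single Axis Game}\label{sec:game}
After rescaling, each axis will be seen to approach the system
\begin{equation}\label{eq:game}
x'=v,\qquad v'=m+d,\qquad m'=u,\qquad |d|\le1,\quad|u|\le1 .
\end{equation}
With $z=(x,v,m)$, $Fz=(v,m,0)$, and the standard basis $e_1,e_2,e_3$, this reads $z'=Fz+de_2+ue_3$.

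\begin{defn}
A nonempty compact set $Z\subset\mathbb R^3$ is \textbf{guarded} if, for every $n\in\mathbb R^3$ and every maximizer $z=(x,v,m)$ of $n\cdot z$ on $Z$,
\begin{equation}\label{eq:guard}
n_1v+n_2m+|n_2|\le|n_3| .
\end{equation}
Let $\PP$ be the set of pairs $(X,V)$ for which some guarded set lies in $\{|x|\le X,\ |v|\le V\}$, and let
\[
\kappa=\inf\{X:(X,V)\in\PP\text{ for some }V\}.
\]
\end{defn}
Condition \eqref{eq:guard} says that the control can prevent motion across each supporting plane. For convex sets it is the usual condition for a discriminating domain \cite{card}. It is unchanged by $(n,z)\mapsto(-n,-z)$ and is affine in $z$. Hence the convex hull of $Z\cup(-Z)$ is guarded whenever $Z$ is, and in the definition of $\PP$ we may take $Z$ convex and symmetric.

\begin{theorem}\label{th:game}
Every $(X,V)\in\PP$ satisfies $V\ge2$ and $X\ge69/16$. If $V=2$, then $X\ge4.575$. The pairs $(5.53,\,2)$ and $(4.49,\,2.29)$ belong to $\PP$. In particular, $4.31<\kappa\le4.49$ and $(\kappa,2)\notin\PP$.
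\end{theorem}

\begin{proof}
The two pairs are obtained in Appendix \ref{ap:sets}. For the lower bounds, let $Z$ be a convex symmetric guarded set for $(X,V)$, with support function $H(n)=\max_{z\in Z}n\cdot z$.

The set $Z$ contains a point with $(v,m)=(0,1)$. Otherwise, separation gives $n=(n_1,n_2,0)$ with $n_1v+n_2(m-1)>0$ on $Z$, contradicting \eqref{eq:guard}. Therefore
\begin{equation}\label{eq:Hlow}
H(n)\ge n_3-|n_1|X .
\end{equation}
Consider a smooth curve with $\dot n=(0,n_1,n_2)+w$. The function $H(n(t))$ is locally Lipschitz. Where it is differentiable, its derivative is $\dot n\cdot z$ for any maximizer $z$. So \eqref{eq:guard} gives, almost everywhere,
\begin{equation}\label{eq:Hdot}
\frac{d}{dt}H(n)\le|n_3|-|n_2|+H(w).
\end{equation}
Taking $n=(0,1,t)$ on $[0,2]$ and using \eqref{eq:Hlow}, we get $2\le H(0,1,2)\le V$.

Next suppose that $H(1,\rho_0,0)\le X$ for some $\rho_0\ge0$. For $\rho_1>\rho_0$ put $p=\rho_1+3$ and $q=3\rho_1+9/2$. We claim that
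\begin{equation}\label{eq:test}
p^2<4q\quad\text{and}\quad \mathcal I\triangleq\int_{\rho_0}^{\rho_1}\frac{\rho\,d\rho}{\rho^2-p\rho+q}\le\ln2\qquad\Longrightarrow\qquad X\ge\frac{3p}4 .
\end{equation}
Let $\zeta=H(1,p,q)-q$, so that $\zeta\ge-X$ by \eqref{eq:Hlow}. The curve $n=(1,\rho_1+t,\rho_1t+t^2/2)$ has $w=0$ and reaches $(1,p,q)$ at $t=3$. Integrating \eqref{eq:Hdot} along it gives
\[
H(1,\rho_1,0)\ge\zeta+3p/2 .
\]
Now take $n=y(1,\rho,0)$, where
\[
\dot y=-\rho y/q,\qquad \dot\rho=(\rho^2-p\rho+q)/q,\qquad y(0)=1,\quad\rho(0)=\rho_0 .
\]
Here $w=\dot y(1,p,q)$ with $\dot y\le0$, so the right side of \eqref{eq:Hdot} equals $-\dot y\zeta$. The variable $\rho$ reaches $\rho_1$ in finite time, and at that time $y=y_1\triangleq e^{-\mathcal I}\ge1/2$. Thus $y_1H(1,\rho_1,0)\le X+(1-y_1)\zeta$. Combining the two estimates,
\[
\tfrac32py_1\le X-(2y_1-1)\zeta\le2y_1X,
\]
which proves \eqref{eq:test}.

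We may always take $\rho_0=0$. For $\rho_1=11/4$ we have $(p,q)=(23/4,51/4)$ and
\[
\mathcal I=\frac12\ln\frac6{17}+\frac{23}{\sqrt{287}}\Big(\arctan\frac{23}{\sqrt{287}}-\arctan\frac1{\sqrt{287}}\Big)\approx0.670<\ln2 .
\]
Hence $X\ge69/16$.

If $V=2$, then $H(0,1,2)=2$. Take $n=(1,\rho,0)$ with $\dot\rho=1-\rho/2$ and $\rho(0)=0$. Then $w=-\frac\rho2(0,1,2)$, and $H(n)$ is nonincreasing by \eqref{eq:Hdot}. Since $\rho\to2$, we may take $\rho_0=2$. For $\rho_1=3.1$ we have $(p,q)=(6.1,13.8)$. The denominator in $\mathcal I$ exceeds $4.49$, so $\mathcal I<(3.1^2-4)/8.98<\ln2$. Hence $X\ge4.575$.
\end{proof}

The next lemma turns a guarded set into a feedback law with a stability margin. The use of a gauge as a Lyapunov function follows \cite{blanchini}, and the matrix $P$ solves the parametric Riccati equation of \cite{zhou}.

\begin{lemma}\label{lem:fb}
Let $(X,V)\in\PP$ and $\sigma>0$. There exist a norm $N$ on $\mathbb R^3$ that is $C^1$ away from the origin, a Lipschitz function $\varphi$, and $\beta>0$ such that
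\[
|x|\le(X+\sigma)N(z),\qquad|v|\le(V+\sigma)N(z),\qquad|\varphi(z)|\le N(z),
\]
and, whenever $z\ne0$, $|d|\le N(z)$, and $\norm w\le\beta N(z)$,
\begin{equation}\label{eq:decay}
\nabla N(z)\cdot\big(Fz+de_2+\varphi(z)e_3+w\big)\le-\beta N(z).
\end{equation}
\end{lemma}

\begin{proof}
Take a convex symmetric guarded set $Z$ for $(X,V)$ and a small $\eta\in(0,1)$. The set $Z_\eta=\mathrm{diag}((1-\eta)^{-2},(1-\eta)^{-1},1)Z$ satisfies \eqref{eq:guard} with right side $(1-\eta)|n_3|$. The positive definite matrix
\[
P=\begin{bmatrix}1&2&1\\2&5&3\\1&3&3\end{bmatrix}\quad\text{satisfies}\quad PF+F^TP=Pe_3e_3^TP-P .
\]
Let $\Pi$ be the projection onto $Z_\eta$ in the inner product defined by $P$. Put $n=P(z-\Pi z)$ and $L(z)=n\cdot(z-\Pi z)$. The squared distance $L$ is convex, even, and $C^1$, with Lipschitz gradient $2n$. Moreover, $\Pi z$ maximizes $y\mapsto n\cdot y$ on $Z_\eta$. Splitting $z=\Pi z+(z-\Pi z)$ gives, for $|d|\le1$,
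\[
\nabla L\cdot(Fz+de_2+ue_3)\le2(1-\eta)|n_3|+2n_3u+n_3^2-L .
\]
On the surface $L=\eta^2$, the Cauchy--Schwarz inequality gives $|n_3|\le\sqrt3\eta$, so $n_3^2\le2\eta|n_3|$. Choose $u=\varphi_0(z)\triangleq-\mathrm{sat}(n_3/\eta^2)$, where $\mathrm{sat}$ clips to $[-1,1]$. Then $2|n_3|+2n_3u\le\eta^2/2$, and the right side above is at most $-\eta^2/2$.

Let $N$ be the norm with unit ball $\{L\le\eta^2\}$. The bounds on $x$ and $v$ hold if $\eta$ is small. On the unit sphere of $N$, convexity gives $\nabla L\cdot z\ge L(z)-L(0)=\eta^2$. By the implicit function theorem, $N$ is $C^1$ away from $0$, with $\nabla N=\nabla L/(\nabla L\cdot z)$ on that sphere. Set $\varphi(z)=N(z)\varphi_0(z/N(z))$ and $\varphi(0)=0$. This function is Lipschitz. Compactness gives \eqref{eq:decay} on the unit sphere for small $\beta$, and homogeneity extends it to all $z\ne0$.
\end{proof}

\section{Lower Bound on the Tracking Error}\label{sec:lower}
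In this section the time constants are fixed and may be known to the controller.

\begin{defn}
Fix an initial state. A \textbf{causal controller} assigns an admissible measurable input to each disturbance, so that disturbances that agree on $[0,t)$ produce inputs that agree on $[0,t)$. It \textbf{ultimately enforces} a bound if, for each disturbance, the bound holds at all sufficiently large times.
\end{defn}
This includes every well-posed deterministic feedback of the full state and of the present disturbance. The settling time may depend on the disturbance.

\begin{theorem}\label{th:lower}
Let $\tb\to\infty$ along a sequence, with an initial state and a causal controller given for each value. Let $X_i,V_i$ be fixed numbers.
\begin{enumerate}
\item[(a)] If the controllers ultimately enforce \eqref{eq:bound} with constants $X_i+o(1)$ and $V_i+o(1)$, then $(X_i,V_i)\in\PP$ for each $i$.
\item[(b)] If they ultimately enforce \eqref{eq:boundx} and $\norm{e_\omega}\le C$, then $X_i\ge\kappa$ for each $i$.
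\item[(c)] If they ultimately enforce \eqref{eq:boundv} and $\norm\xi\le o(1)$, then $V_i\ge2$ for each $i$.
\end{enumerate}
\end{theorem}

\begin{proof}
For each $\tb$ there are a time $T$ and a disturbance on $[0,T)$ such that the assumed bounds hold on $[T,\infty)$ under \emph{every} continuation. If not, each initial segment could be extended to violate them at a later time. Repeating this, and lengthening the segment by at least one each time, would produce by causality a single disturbance with arbitrarily late violations.

Since $A$ is Hurwitz and $\omega=O(1)$ after $T$, we may lengthen the segment so that $M=O(\tb)$, and hence $\dot M=O(\tb)$, on $[T,\infty)$. Let $\mathsf x,\mathsf v,\mathsf m$ be the suprema of $\tb^2\norm\xi$, $\tb\norm{e_\omega}$, $\norm{M-M_d}$ over $t\ge T$ and all continuations. They are finite. Integrate the second equation of \eqref{eq:err} over an interval of length $1/\tb$, and the first over an interval of length $\eta/\tb$. This gives, with $C$ independent of $\eta>0$,
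\[
\mathsf m\le C(1+\mathsf v),\qquad \mathsf v\le2\mathsf x/\eta+C\eta(1+\mathsf m)+C\tb^{-2}\mathsf x\mathsf v .
\]
In case (b) we have $\mathsf x=O(1)$, and a small fixed $\eta$ gives $\mathsf v=O(1)$. So (b) follows from (a).

In cases (a) and (c) we now have $\mathsf v,\mathsf m=O(1)$ and $\xi=o(1)$. Fix $i$, put $\lambda=b_i\tb/\delta_f$, and define
\[
z=(x,v,m)=\delta_f^{-1}\big(\lambda^2(J\xi)_i,\ \lambda(Je_\omega)_i,\ (M-M_d)_i\big).
\]
In the time variable $s=\lambda t$, equations \eqref{eq:model} and \eqref{eq:err} become
\begin{equation}\label{eq:scaled}
z'=Fz+\frac{(\Delta_f)_i}{\delta_f}e_2+\frac{\theta_i}{\tb}e_3+o(1).
\end{equation}

For (a), let $Z_{\tb}$ be the set of values of $z$ over $t\ge T$ and all continuations. These sets lie in a common ball. Along a subsequence, their closures converge in the Hausdorff metric to a nonempty compact set $Z\subset\{|x|\le X_i,\ |v|\le V_i\}$. Let $z^*$ maximize $n\cdot z$ on $Z$, and choose points of $Z_{\tb}$ tending to $z^*$. From the instant at which such a point is reached, apply $\Delta_f=\delta_f\,\mathrm{sgn}(n_2)e_i$. After a further scaled time $s\le1$ the state is still in $Z_{\tb}$, so \eqref{eq:scaled} gives
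\[
n\cdot z^*+s\big(n_1v^*+n_2m^*+|n_2|-|n_3|\big)-Cs^2\le n\cdot z^*+o(1).
\]
Let $\tb\to\infty$, divide by $s$, and let $s\to0$. The result is \eqref{eq:guard}, so $Z$ is guarded.

For (c), continue with $\Delta_f=-\delta_fe_i$. Then $(x+2v)'=v+2m-2+o(1)$. For each $\tb$ the quantity $x+2v$ is bounded in time, so at some instant $v+2m\ge2-o(1)$. Reverse the disturbance at that instant. Since $m'\ge-1-o(1)$, two units of scaled time later the scaled rate is at least
\[
v+2(m+1)-2-o(1)\ge2-o(1).
\]
Hence $V_i\ge2$.
\end{proof}

\section{Attitude Feedback Robust Controller}\label{sec:upper}
The only measurement is $R_m=Q(t)R$. The noise $Q(t)\in SO(3)$ is measurable and satisfies $\norm{Q(t)-I}\le\nu$ for all $t$, with a known bound $\nu=o(\tb^{-2})$. Fix $r>0$, a small $\sigma\in(0,1)$, and pairs $(X_i,V_i)\in\PP$. Let $N_i,\varphi_i$ be given by Lemma \ref{lem:fb}, with a common $\beta$. Put
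\[
h=\tb^{-2/3},\qquad t_0=4h,\qquad \ell=(\nu+\tb^{-3})^{-1/2}.
\]
Then $\ell/\tb\to\infty$ and $\ell\nu\le1/\ell$. The controller has four parts.

\emph{Rate estimate.} With $E=R_d^TR$, $E_m=R_d^TR_m$, and $Y(0)=E_m(0)$, let
\begin{equation}\label{eq:filter}
\dot Y=\ell(E_m-Y),\qquad \omega_o=E_m^T\omega_d+\tfrac12(E_m^T\dot Y-\dot Y^TE_m)^\vee .
\end{equation}

\emph{Doublet.} On $[0,t_0)$, each input $\theta_i$ equals $\tb$ on $[h,2h)$, $-\tb$ on $[2h,3h)$, and zero otherwise. The rotor parameters are then estimated by
\begin{equation}\label{eq:probe}
b_o=\frac{J(\omega_o(t_0)-\omega_o(h))}{\tb h^2},\qquad B_o=\mathrm{diag}(b_o),\qquad A_o=A_k-K^{-1}B_o .
\end{equation}

\emph{Shifted reference.} Following the idea of \cite{lce}, we start the reference at the estimated state. Choose $\xi_0$ with $\norm{\xi_0}\le\pi$ and $\exp\hat\xi_0=E_m(t_0)$, and let $\xi_1=(\omega_o-E_m^T\omega_d)(t_0)$. Let $\chi$ be a fixed smooth function that equals $1$ near $0$ and vanishes on $[1,\infty)$. For $s=t-t_0\ge0$, define
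\begin{equation}\label{eq:ref}
R_r(t)=R_d(t)\exp(\chi(s)\hat\xi_0)\exp(s\chi(s)\hat\xi_1).
\end{equation}
Let $\omega_r$ be its body angular velocity and $M_r=J\dot\omega_r+\omega_r\times J\omega_r$. Then $(R_r,\omega_r)=(R_m,\omega_o)$ at $t_0$, and $R_r=R_d$ for $t\ge t_0+1$. In the construction and its analysis, $\xi$ and $e_\omega$ are taken relative to $R_r$.

\emph{Feedback.} For $t\ge t_0$ the rotor moment is supplied by an observer, a possibility raised in \cite[Remark 2]{raj}:
\begin{equation}\label{eq:obs}
\dot M_o=A_oM_o-K\omega_o+B_o\theta,\qquad M_o(t_0)=M_r(t_0).
\end{equation}
Its initial error is treated as an additional disturbance that decays. Put $D_0=r+1+\norm{M_r(t_0)}$ and
\[
D(t)=\delta_f+D_0e^{-(t-t_0)/\tau_+},\qquad \Lambda_i=\frac{(1-\sigma)b_{o,i}\tb}{D},\qquad
z_i=\frac1D\big(\Lambda_i^2(J\xi)_i,\ \Lambda_i(Je_\omega)_i,\ (M_o-M_r)_i\big).
\]
Let $z_i^o$ be the same expression with $(R_m,\omega_o)$ in place of $(R,\omega)$. The input is
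\begin{equation}\label{eq:law}
\theta_i=\big[B_o^{-1}(\dot M_r-A_oM_r+K\omega_r)\big]_i+(1-\sigma)\tb\,\varphi_i(z_i^o).
\end{equation}

\begin{theorem}\label{th:upper}
Let $(X_i,V_i)\in\PP$ for $i=1,2,3$, let $r,\epsilon>0$, and let $\nu=o(\tb^{-2})$. There exist $\sigma$, $T$, and $\tb_0$ such that the controller \eqref{eq:filter}--\eqref{eq:law} has the following properties for every $\tb\ge\tb_0$. They hold for all $R(0)\in SO(3)$, $\norm{\omega(0)}\le r$, $\norm{M(0)}\le r$, all $\tau_m,\tau_t\in[\tau_-,\tau_+]$, and all admissible disturbances and noises.
\begin{enumerate}
\item[(a)] The solution exists and is bounded on $[0,\infty)$, and $|\theta_i(t)|\le\tb$ throughout.
\item[(b)] For $t\ge T$, the bounds \eqref{eq:bound} hold with constants $X_i+\epsilon$ and $V_i+\epsilon$, where the $b_i$ are the true gains.
\item[(c)] Suppose in addition that $\nu=0$ and that the true $B$ is used as $B_o$. Then the upper limits of the errors as $t\to\infty$ are at most the bounds in (b) multiplied by $\limsup_{t\to\infty}\norm{\Delta_f}/\delta_f$. In particular, the errors tend to zero if $\Delta_f$ does.
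\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the rate estimate.} The matrix $\Xi=\ell(E-Y)-\dot E$ satisfies
\[
\dot\Xi=-\ell\,\Xi-\ell^2(E_m-E)-\ddot E,\qquad \dot Y-\dot E=\Xi+\ell(E_m-E).
\]
Also $\omega=E^T\omega_d+(E^T\dot E)^\vee$. Thus, as long as $\omega=O(1)$, we have $\norm{\ddot E}\le C(1+\norm M)$ and
\begin{equation}\label{eq:rate}
\norm{\omega_o-\omega}\le C\Big(e^{-\ell t}+\ell\nu+\int_0^te^{-\ell(t-s)}\norm{\ddot E(s)}\,ds\Big).
\end{equation}

\emph{Step 2: the doublet.} On $[0,t_0]$, as long as $\norm\omega\le r+1$, the model gives $M=O(\tb h)$. It follows that
\[
\omega(t)=\omega(0)+O(\tb h^2),\qquad M(t)=M(0)+B\int_0^t\theta+O(\tb h^2).
\]
Since $\tb h^2=\tb^{-1/3}$, these estimates hold on all of $[0,t_0]$ for large $\tb$. In particular, $M=M(0)+o(1)$ on $[0,h]\cup[3h,t_0]$. As $\ell h\ge\ell^{1/3}$, \eqref{eq:rate} gives $\omega_o-\omega=O(1/\ell)$ at the times $h$ and $t_0$.

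Each component of $\int_0^t\theta$ is a triangular pulse of area $\tb h^2$. Hence $J(\omega(t_0)-\omega(h))=\tb h^2(b_1,b_2,b_3)+O(h)$, and
\[
B_o=B+O(\tb^{-1/3}),\qquad A_o=A+O(\tb^{-1/3}).
\]
We also obtain $z_i(t_0)=o(1)$ and $\omega_r,\dot\omega_r,\ddot\omega_r=O(1)$. So \eqref{eq:err} applies to $R_r$, with $M_r$ in place of $M_d$.

\emph{Step 3: the moment estimate.} Put $S=BB_o^{-1}=I+o(1)$ and $\tilde M=M-SM_o$. The factor $S$ removes the large input from the error equation:
\begin{equation}\label{eq:Mtilde}
\dot{\tilde M}=A\tilde M+(AS-SA_o)M_o+SK\omega_o-K\omega,\qquad\norm{\tilde M(t_0)}\le D_0 .
\end{equation}
Consider the maximal interval starting at $t_0$ on which $\norm{\tilde M}<D_0+1$ and $N_i(z_i)<2$ for all $i$. In this region the closed loop is measurable in time and locally Lipschitz in the state. We have $\xi=O(\tb^{-2})$, $e_\omega=O(\tb^{-1})$, and $M_o,M=O(1)$ there.

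By \eqref{eq:rate} and Step 2, $\omega_o-\omega=O(1/\ell)=o(1/\tb)$ on this interval. The forcing in \eqref{eq:Mtilde} is therefore $o(1)$. Writing $M_h=e^{A(t-t_0)}\tilde M(t_0)$, we get
\[
\norm{\tilde M}\le D_0+o(1),\qquad M-M_o=M_h+o(1).
\]
By the definition of $D$, the vector $d=(\Delta_f+M_h)/D$ satisfies $\norm d\le1$.

\emph{Step 4: invariance.} Equations \eqref{eq:obs} and \eqref{eq:law} give
\[
(\dot M_o-\dot M_r)_i=\big[A_o(M_o-M_r)-K(\omega_o-\omega_r)\big]_i+D\Lambda_i\varphi_i(z_i^o).
\]
Combine this with \eqref{eq:err}. Since $\dot D/D=O(1)$, $\Lambda_i$ is of exact order $\tb$, and $\varphi_i$ is Lipschitz, we obtain
\begin{equation}\label{eq:closed}
\Lambda_i^{-1}\dot z_i=Fz_i+d_ie_2+\varphi_i(z_i)e_3+w_i,
\end{equation}
where
\begin{equation}\label{eq:w}
\norm{w_i}\le C\Big(\tb^{-1}\max_j\norm{z_j}+\tb^2\nu+\tb\norm{\omega_o-\omega}+\norm{M-M_o-M_h}\Big)=o(1).
\end{equation}
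For large $\tb$ we have $\norm{w_i}\le\beta$. By \eqref{eq:decay}, $N_i(z_i)$ then decreases whenever it is at least $1$. It starts below $1$, so $N_i(z_i)\le1$ throughout. The solution thus stays away from the boundary of the region in Step 3, and the maximal interval is $[t_0,\infty)$.

Now $|\theta_i|\le O(1)+(1-\sigma)(1+o(1))\tb\le\tb$, which proves (a). Lemma \ref{lem:fb} also gives
\[
|(J\xi)_i|\le\frac{(X_i+\sigma)D^3}{((1-\sigma)b_{o,i}\tb)^2}N_i(z_i),\qquad
|(Je_\omega)_i|\le\frac{(V_i+\sigma)D^2}{(1-\sigma)b_{o,i}\tb}N_i(z_i).
\]
Recall that $D_0=O(1)$. Part (b) follows by choosing first $\sigma$ small, then $T\ge2$ so that $D(T)$ is close to $\delta_f$, and then $\tb_0$ large.

\emph{Step 5: known parameters.} In case (c), $\tilde M=M-M_o$ and $\dot{\tilde M}=A\tilde M+K(\omega_o-\omega)$. Let $\mathsf n$, $\mathsf d$, $\mathsf e$ be the upper limits, as $t\to\infty$, of $\max_iN_i(z_i)$, $\norm{\Delta_f}/\delta_f$, and $\norm{\omega_o-\omega}$. Then $\limsup\norm{\tilde M}\le C\mathsf e$.

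For $t\ge t_0+1$ we have $\dot E=E\hat e_\omega$, so \eqref{eq:err} gives $\limsup\norm{\ddot E}\le C(\mathsf n+\mathsf d+\mathsf e)$. By \eqref{eq:rate}, $\mathsf e\le C(\mathsf n+\mathsf d)/\ell$ for large $\tb$. Then \eqref{eq:w} gives $\limsup\norm{w_i}\le\beta(\mathsf n+\mathsf d)/4$, after increasing $\tb_0$.

Suppose that $\mathsf n>\mathsf d$, and pick $\mathsf n'$ with $\max(\mathsf d,\mathsf n/2)<\mathsf n'<\mathsf n$. Eventually $|d_i|\le\mathsf n'$ and $\norm{w_i}\le\beta\mathsf n'$. By \eqref{eq:decay} and \eqref{eq:closed}, each $N_i(z_i)$ then decays exponentially while it exceeds $\mathsf n'$. This contradicts the definition of $\mathsf n$. Hence $\mathsf n\le\mathsf d$, which proves (c).
\end{proof}

\begin{remark}\label{rem:brc}
For comparison, evaluate the BRC at zero tracking error, in the notation of \cite{raj}. The derivative of its virtual moment enters the input and equals
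\[
-\big[(k_\omega+\delta_f^2/\epsilon_f)J^{-1}+k_RI\big]\Delta_f+O(1).
\]
Respecting the input limit at this one state forces $1/\epsilon_f=O(\tb)$. The ultimate bound in \cite[Theorem 1]{raj} satisfies $\mathtt b^2\ge\epsilon_f/\lambda_{min}(A_\tau)$ for all gains. The certified bound is therefore at least a constant times $\tb^{-1/2}$.
\end{remark}

\begin{remark}
In \cite{raj}, $\theta$ is a pseudo-input that differs from the scaled blade pitch command by a known linear function of $\omega$. If that command is taken as the input, $K\omega$ becomes $(K-BC_\Omega)\omega$ for a known matrix $C_\Omega$. The same proofs apply, with $K-B_oC_\Omega$ in place of $K$ in \eqref{eq:obs} and \eqref{eq:law}. Thus no rate measurement is hidden in the definition of $\theta$.
\end{remark}

\begin{remark}
The exponent in the noise assumption cannot be improved. For constant $Q$, the map $R\mapsto Q^TR$ preserves solutions of \eqref{eq:model}. Two motions a distance $\nu$ apart can therefore give identical measurements, so accuracy of order $\tb^{-2}$ requires $\nu=O(\tb^{-2})$.
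\end{remark}

\begin{remark}
The controller is time varying, and $\xi_0$ depends discontinuously on the measured attitude at half turns. This is how it covers all of $SO(3)$. Part (c) asserts convergence from a bounded set of rates and moments. It does not assert Lyapunov stability, since the doublet moves the vehicle even from zero error.
\end{remark}

\section{Numerical Values}\label{sec:num}
The vehicle of \cite{raj} has $J_{xx}=0.095$ kg\,m$^2$, $J_{yy}=0.397$ kg\,m$^2$, $\tau_m=0.06$ s, and a hub stiffness of about $129$ N\,m. With $\delta_f=5$ N\,m and $\tb=10^\circ$, the roll and pitch axes have $b_i\tb/\delta_f\approx75$ s$^{-1}$. The leading terms of the least worst-case errors are as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
Axis & Attitude ($X=\kappa$) & Angular velocity ($V=2$)\\
\hline
Roll & about $2.3$--$2.4$ deg & about $80$ deg/s\\
Pitch & about $0.55$--$0.57$ deg & about $19$ deg/s\\
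\hline
\end{tabular}
\end{center}
These figures are only indicative. The threshold $\tb_0$ has not been computed, and $75$ s$^{-1}$ is only about twice the rotor-fuselage frequency in roll. No simulation or flight test is reported.

\section{Conclusion}
For large input limits, the attainable ultimate bounds of the rotor-fuselage model are described by a single planar region $\PP$. This region does not depend on the maneuver, the rotor damping, or the gyroscopic coupling. Its least rate constant is $2$, and its least attitude constant lies between $4.31$ and $4.49$. When the attitude is measured accurately enough and the other parameters are known, flap sensors, rate gyros, and exact time constants do not improve the leading term. We have not found a closed form for $\kappa$, and we have not treated unbounded sets of initial rates under one fixed input limit.

\appendices
\section{Two guarded sets}\label{ap:sets}
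We prove that $(5.53,2)$ and $(4.49,2.29)$ lie in $\PP$. Let $(c,c_0)$ be $(1/2,0)$ or $(2,5/16)$, respectively, and put $g(\mu)=c\mu^2+2\mu-c_0$. Let $\mu_0\ge0$ be the larger root of $g$, let $V=(2+\mu_0)^2/2$, and let $\mu_1>\mu_0$ solve $g(\mu_1)+\mu_1^2/2=V$. The function $k(\mu)=g(\mu)/\mu$ is positive and increasing for $\mu>\mu_0$. Define
\[
\gamma(m)=\begin{cases}(m+1)^2/2-V,&m\le1+\mu_0,\\ g(m-1),&m\ge1+\mu_0,\end{cases}
\qquad
\Gamma(v)=\begin{cases}0,&v\le0,\\ \int_{\mu_0}^{\mu}kg',&v=g(\mu),\ \mu\ge\mu_0 .\end{cases}
\]
Both functions are convex. The one-sided derivatives of $\gamma$ are at least $m+1$, and $\Gamma$ is nondecreasing with $\Gamma'(g(\mu))=k(\mu)$ for $\mu>\mu_0$. The set
\[
\Omega=\{(v,m):\gamma(-m)\le v\le-\gamma(m)\}
\]
is convex and symmetric. It lies in $\{|v|\le V,\ |m|\le1+\mu_1\}$, and its two boundary arcs meet at $m=\pm(1+\mu_1)$.

Write $a=m+1$. Under $d=1$ and $u=-1$, the rate evolves as $v(t)=v+at-t^2/2$. Let
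\begin{equation}\label{eq:G}
G(v,m)=\max_{t\ge0}\Big\{\int_0^tv(s)\,ds+\Gamma(v(t))\Big\},\qquad \Sigma(v,m)=G(v,m)+G(-v,-m).
\end{equation}
The function $G$ is finite, convex, nonnegative, and nondecreasing in each argument.

\subsection{Evaluation of $G$}
The $t$-derivative of the expression in braces is negative where $v(t)<0$. Where $v(t)=g(\mu')$ with $\mu'>\mu_0$, it equals $k(\mu')(\mu'+a-t)$. This has two consequences.

(i) \emph{If $v=\gamma(-m)$ and $m<1$, then $t=0$ is the only maximizer, and $G=\Gamma(v)$.} For $|m|<1$ we have $v(t)\le v+a^2/2=m^2+1-V<0$. For $-1-\mu_0\le m\le-1$ we have $v,a\le0$, so $v(t)<0$ for $t>0$. For $m=-1-\mu$ with $\mu>\mu_0$ we have $v=g(\mu)$ and $a=-\mu$. Then $\mu'<\mu$ for $t>0$, and the derivative is again negative.

(ii) Suppose that $\mathcal E\triangleq v+a^2/2>\mu_0^2/2$. Let $\alpha>\mu_0$ solve $g(\alpha)+\alpha^2/2=\mathcal E$, and suppose that $a\ge-\alpha$. Since $v(t)=\mathcal E-(a-t)^2/2$, the derivative is positive exactly where $v(t)>0$ and $t<a+\alpha$. Hence $G=W$ if $v\ge0$, and $G=\max(0,W)$ if $v<0$, where
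\begin{equation}\label{eq:W}
W=\mathcal E(a+\alpha)-\frac{a^3+\alpha^3}6+\Gamma(g(\alpha)).
\end{equation}
As a function of $(a,\mathcal E)$, it satisfies $W_a=v$ and $W_{\mathcal E}=a+\alpha+k(\alpha)$.

\subsection{Invariance}
We claim that $(X,V)\in\PP$ whenever $2X>\max_\Omega\Sigma$. Put
\[
f_1(z)=v+\gamma(m),\qquad f_2(z)=x+G(v,m)-X,\qquad Z=\{z:f_1(\pm z)\le0,\ f_2(\pm z)\le0\}.
\]
The set $Z$ is compact and lies in $\{|x|\le X,\ |v|\le V\}$. Its four convex constraints are strict at the origin. So each outward normal is a nonnegative combination of subgradients of active constraints. To prove \eqref{eq:guard}, it therefore suffices to find, at each $z\in Z$, a control for which all active constraints have nonpositive directional derivative along \eqref{eq:game}, for all $|d|\le1$. We say that such a control \emph{holds} them.

The control $u=-1$ holds $f_1$, because the slopes of $\gamma$ are at least $m+1$. It also holds $f_2$: for $d=1$ this follows from \eqref{eq:G}, and for $d<1$ from the monotonicity of $G$.

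If $m\le-1$, every control holds $f_1$, since the derivative is at most $(m+1)(1+u)\le0$.

In situation (i), every control holds $f_2$. Indeed, the directional derivative of a maximum of a jointly continuous, compactly indexed family of convex functions is the largest directional derivative among the maximizers \cite[Sec.~VI.4.4]{hul}. Locally, $t$ in \eqref{eq:G} may be restricted to a compact interval. So the derivative of $f_2$ equals that of $x+\Gamma(v)$. It is negative if $v<0$. It is zero if $v=0$, since then $m+d\le0$. If $v=g(\mu)>0$, it equals $g(\mu)+k(\mu)(d-1-\mu)\le0$.

Since $\Sigma<2X$ on $\Omega$, the constraints $f_2(z)$ and $f_2(-z)$ are never both active. By symmetry, assume that $f_2(-z)<0$.
\begin{itemize}
\item If $f_1(-z)=0$ and $m<1$, take $u=1$. This holds $f_1(-z)$ by symmetry and $f_2(z)$ by (i). If $f_1(z)$ is also active, then $m=-1-\mu_1$, so it is held too.
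\item Otherwise take $u=-1$. This holds $f_1(z)$ and $f_2(z)$. If $f_1(-z)$ is active, then $-m\le-1$, so it is held too.
\end{itemize}
This proves the claim.

\subsection{The maximum of $\Sigma$}
Since $\Sigma$ is convex and even, its maximum on $\Omega$ is attained on the arc $v=-\gamma(m)$, $|m|\le1+\mu_1$. We split this arc into three pieces.

For $-1<m\le1+\mu_0$ we have $\mathcal E=V$, $v\ge0$, and $G(-v,-m)=0$ by (i). Thus $\Sigma=W$, which increases with $m$.

For $m=-1-\mu$ with $0\le\mu\le\mu_1$ we have $\mathcal E=V$ and $v=V-\mu^2/2>0$. As $\mu$ increases, $G(v,m)=W$ decreases at the rate $v$, while both arguments of $G(-v,-m)$ increase. Once the latter is positive, we have $(2+\mu)^2/2>v$, and its maximizer in \eqref{eq:G} satisfies $t\ge2+\mu$. It then grows at a rate of at least $t^2/2>v$. So $\Sigma$ is largest at an end of this piece. The end $m=-1$ is covered by the first piece, and the other end is the reflection of the point with $m=1+\mu_1$.

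It remains to consider $m=1+\mu$ with $\mu_0\le\mu\le\mu_1$. Here
\[
v=-g(\mu),\qquad a=2+\mu,\qquad\mathcal E=2+c_0-(c-\tfrac12)\mu^2 .
\]
The values of $\mu_1$ below give $\mathcal E>3/2$ and $a,\alpha<3$, so $W>0$. Therefore $\Sigma=\Gamma(g(\mu))+W$, and
\[
\frac{d\Sigma}{d\mu}=\big(2+(2c-1)\mu\big)k(\mu)-(2c-1)\mu\big(2+\mu+\alpha+k(\alpha)\big).
\]

\emph{Case $(c,c_0)=(1/2,0)$.} Here $\mu_0=0$, $V=2$, and $\alpha=\mu_1=\sqrt3-1$. The derivative is positive, and $\Gamma(g(\mu_1))=2\sqrt3+1/3$. The maximum is at $\mu_1$ and equals $6\sqrt3+2/3<11.06$. Hence $(5.53,2)\in\PP$.

\emph{Case $(c,c_0)=(2,5/16)$.} Here $\mu_0=(\sqrt{26}-4)/8\approx0.137377$, $V\approx2.284191$, and $\mu_1\approx0.694841$. We have
\[
\frac1\mu\frac{d\Sigma}{d\mu}=\Big[3\mu-2+\frac{49}{16\mu}-\frac5{8\mu^2}\Big]-\Big[9\alpha-\frac{15}{16\alpha}\Big].
\]
The derivative of the first bracket is smallest at $\mu=30/49$, where it equals $3-49^3/43200>0$. That bracket is therefore at most its value at $\mu=0.7$, which is below $3.2$. Also $\frac52\alpha^2+2\alpha=\frac{21}8-\frac32\mu^2\ge1.89$, so $\alpha>0.55$ and the second bracket exceeds $3.24$. Thus $\Sigma$ decreases, and its maximum is the value at $\mu_0$:
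\[
V(2+\mu_0+\mu_1)-\frac{(2+\mu_0)^3+\mu_1^3}6+\Big[\frac83\mu^3+6\mu^2+\frac{11}4\mu-\frac58\ln\mu\Big]_{\mu_0}^{\mu_1}<4.787+4.192<8.98 .
\]
Hence $(4.49,2.29)\in\PP$. \hfill$\square$

\end{document}
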